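\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Exact optimal admission control of balanced three-class matching systems in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study admission control for a system in which an instantaneous match takes one component from each of $K$ classes. Arrival rates are equal, components do not renege, and the objective is the long-run average of linear holding and rejection costs. For $K=3$, the heavy-traffic problem is a singular control problem for a nondegenerate planar Brownian motion with three directions of control. We solve it exactly, for all positive variances and cost rates. The optimal state process is reflected in a strictly convex region with three corners. This region is obtained by one integration from the Riemann map of a domain bounded by explicit circular arcs, and it is given by a hypergeometric function in the symmetric case. For three Poisson inputs of rate $n$, the optimal cost is $\gamma\sqrt n+O(1)$, where $\gamma$ is the Brownian value, and the resulting state-dependent buffers attain it up to $O(1)$. We also show that for any number $K\geq3$ of Poisson inputs, the best constant buffers exceed the optimal cost by an amount of order $\sqrt n$.
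\end{abstract}

\end{frontmatter}

\section{Introduction}

Many operations cannot proceed until several parties are present. A kit needs one part of each type, and an assemble-to-order firm needs an order together with every component. When the inputs are independent, the queues of such a system do not stabilize unless some arrivals are turned away (cf. \cite{harrison}). The usual remedy is a finite buffer for each class. Xie and Figueroa-L\'opez \cite{xf} recently studied this regulated system in heavy traffic through its infinitesimal generator. Behind their model lies a design question: which arrivals should be turned away, and is a buffer the right rule?

In heavy traffic this becomes a singular control problem in dimension $K-1$, where $K$ is the number of classes. For $K=2$ the unknown boundary consists of at most two points. For $K=3$ it is a closed curve, the noise is nondegenerate, and three controls act on coupled coordinates. Problems of this kind are ordinarily treated numerically (cf. \cite{km}, \cite{ahs}).

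In this article we take equal arrival rates, patient components, and long-run average linear costs. We make three contributions. First, we solve the Brownian control problem for $K=3$, for arbitrary positive variances, holding costs and rejection costs (Theorem \ref{thm:exact}). Although the free boundary is unknown, a third derivative of the relative value function maps it onto known circular arcs. Their chords are determined by the holding costs and their angles by the variances, and the boundary can be recovered from them. Second, for three Poisson inputs of rate $n$, we turn this solution into an admission rule whose cost is within $O(1)$ of the optimum over all non-anticipating policies (Theorem \ref{thm:prelimit}). Third, for every $K\geq 3$, we prove that constant buffers are not asymptotically optimal for Poisson inputs, however their sizes are chosen (Theorem \ref{thm:buffers}).

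Finite-buffer assembly queues have mostly been analyzed through bounds and approximations (cf. \cite{ls}, \cite{hs}). In \cite{xie}, Xie obtained the heavy-traffic limit of the $K$-class system with reneging and no buffers. In \cite{lw}, Liu and Weerasinghe solved a discounted admission problem for two classes with reneging and showed that thresholds are asymptotically optimal. In \cite{be}, Benjaafar and ElHafsi proved that a related Markovian assemble-to-order system is optimally controlled by base-stock levels that depend monotonically on the other inventories; the levels are computed by dynamic programming. In \cite{gw}, Gurvich and Ward controlled the choice of matches by means of an imbalance process. In \cite{ax}, Ata and Xu solved Brownian approximations of bipartite matching systems numerically. From \cite{xf} we take the model and the use of test functions whose partial derivatives sum to zero. We do not use the limit theorem stated there.

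Explicit solutions in singular control go back to one-dimensional problems (cf. \cite{ht}, \cite{karatzas}). In higher dimensions there are existence and regularity results (cf. \cite{ss}, \cite{hynd}), characterizations through optimal stopping and Dynkin games (cf. \cite{br}, \cite{ccf}), and solvable models with degenerate noise (cf. \cite{dfm}). We know of no earlier exact determination of a curved free boundary with nondegenerate planar noise and several directions of control, apart from radially symmetric problems. Mapping a free boundary onto a circular polygon is the classical hodograph method of seepage theory \cite{pk}. Conformal maps were applied to uncontrolled planar reflected Brownian motion in \cite{hls}. The proof of Theorem \ref{thm:buffers} uses the lattice argument of Topkis \cite{topkis} and the description of singular controls by stationary measures (cf. \cite{ks}).

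Section \ref{sec:model} describes the controlled system. Section \ref{sec:framework} introduces the scaling, the generator and the Brownian control problem. Section \ref{sec:analysis} states and proves the three theorems and works out the symmetric case.

\textbf{Notation.} We write $\mathbb N$ for the positive integers, $\mathbf 1=(1,\dots,1)$ and $a^+=\max\{a,0\}$. Subscripts $z$ and $\bar z$ denote Wirtinger derivatives, and $D^2f$ is the Hessian of $f$. The total mass of a measure $\nu$ is $|\nu|$. Positive constants $c,C$ may depend on $K$, the variances and the cost rates, but not on $n$.

\section{Basic Model}\label{sec:model}

Components of classes $1,\dots,K$ arrive according to independent Poisson processes $A_1,\dots,A_K$, and the system starts empty. As soon as every class is present, one component of each class leaves.

A policy is a $\{0,1\}^K$-valued process $I$, predictable for a filtration in which the $A_j$ are Poisson. A class $j$ arrival at time $t$ is admitted when $I_j(t)=1$. The numbers of rejections and matches, and the queue lengths, are
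\[
L_j(t)=\int_0^t(1-I_j)\,dA_j,\qquad R=\min_k\,(A_k-L_k),\qquad Q_j=A_j-L_j-R .
\]
The regulated system of \cite{xf}, without reneging, is the case of \emph{constant buffers}:
\begin{equation}\label{eq:buffers}
I_j(t)=\mathbbm 1_{[Q_j(t-)<b_j]},\qquad b_j\in\mathbb N\cup\{\infty\}.
\end{equation}
A waiting component of class $j$ costs $h_j$ per unit time, and a rejected one costs $p_j$. We wish to minimize
\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\frac1T\,\EE\Big[\int_0^T h\cdot Q(t)\,dt+p\cdot L(T)\Big].
\end{equation}

\section{Asymptotic Framework}\label{sec:framework}

We consider systems indexed by $n\geq1$ and put $\eps=n^{-1/2}$.

\textbf{Assumption 1} (Cost conditions). The rates $h_j$ and $p_j$ are positive and do not depend on $n$. We write $P=\sum_jp_j$.

\textbf{Assumption 2} (Balanced heavy-traffic condition). In the $n$th system every class arrives at rate $n$.

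Let $J^n(I)$ be the cost \eqref{eq:cost} divided by $\sqrt n$, and let $J^n_*=\inf_IJ^n(I)$. For the policy \eqref{eq:buffers} we write $J^n(b)$.

A match removes the vector $\mathbf 1$, so we take $E=\RR^K/\RR\mathbf 1$ as the state space. Let $e_j$ denote the $j$th unit vector and also its class in $E$, and let $\partial_j$ be the derivative along $e_j$. On $E$ we have $\sum_je_j=0$ and $\sum_j\partial_j=0$. For $z=\sum_jx_je_j\in E$ define
\[
q_j(z)=x_j-\min_kx_k,\qquad H(z)=\sum_jh_jq_j(z).
\]
The function $H$ is comparable to a norm on $E$. The scaled state is $Z^n=\eps\sum_j(A_j-L_j)e_j$, and $q_j(Z^n)=\eps Q_j$.

For a function $g$ on the lattice $E^n=\eps\sum_j\mathbb Ze_j$, set
\[
\nabla_jg(z)=\frac{g(z+\eps e_j)-g(z)}{\eps},\qquad \cL_ng=\frac1\eps\sum_j\nabla_jg .
\]
Thus $\cL_n$ is the generator when every arrival is admitted. Let $\Xi(T)$ be the expectation in \eqref{eq:cost} divided by $\sqrt n$. For Lipschitz $g$, Dynkin's formula gives
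\begin{multline}\label{eq:dynkin}
\Xi(T)+\EE g(Z^n(T))-g(0)\\
=\EE\int_0^T\Big[H+\cL_ng+\frac1\eps\sum_j(1-I_j(t))(p_j-\nabla_jg)\Big](Z^n(t))\,dt .
\end{multline}
If the average cost is finite, then $\liminf_{T\to\infty}\EE H(Z^n(T))<\infty$. The terminal term in \eqref{eq:dynkin} is then bounded along a sequence $T\to\infty$, which suffices for lower bounds. Our upper bounds use policies under which the state is bounded.

In the \emph{Brownian control problem} we allow arbitrary variances $\sigma_j^2>0$; Assumption 2 corresponds to $\sigma_j=1$. Given independent standard Brownian motions $X_j$, one chooses adapted, nonnegative, nondecreasing, right-continuous processes $L_j$ to minimize
\begin{equation}\label{eq:bcp}
\limsup_{T\to\infty}\frac1T\,\EE\Big[\int_0^TH(Z(t))\,dt+p\cdot L(T)\Big],\qquad Z=\sum_j(\sigma_jX_j-L_j)e_j .
\end{equation}
With $\cL=\frac12\sum_j\sigma_j^2\partial_j^2$, its Hamilton--Jacobi--Bellman equation is
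\begin{equation}\label{eq:hjb}
\min\{\cL f+H-\gamma,\ p_1-\partial_1f,\ \dots,\ p_K-\partial_Kf\}=0 .
\end{equation}

\section{Asymptotic analysis}\label{sec:analysis}

Until Theorem \ref{thm:buffers} we take $K=3$ and read class indices modulo $3$. We first construct the objects that appear in the solution.

\emph{Coordinates.} Define $\alpha_j\in(0,\pi/2)$ by
\[
\cot\alpha_j=\sigma_j^2\,(\sigma_1^2\sigma_2^2+\sigma_2^2\sigma_3^2+\sigma_3^2\sigma_1^2)^{-1/2}.
\]
Since $\sum_j\cot\alpha_j\cot\alpha_{j+1}=1$, these angles sum to $\pi$. Define $\theta_j$, $j\in\mathbb Z$, by
\[
\theta_{j+1}-\theta_j=\pi-\alpha_{j+2},\qquad\theta_1+\theta_2+\theta_3=\pi/2,
\]
and let $u_j=\ee^{i\theta_j}$. Then $u_{j+3}=u_j$, $u_1u_2u_3=i$, and $\theta_{j+1}-\alpha_j=\theta_{j-1}+\pi$.

Any three angles satisfy the cyclic identity $\sum_j\sin(\eta_{j+2}-\eta_{j+1})\ee^{i\eta_j}=0$. Taking $\eta=\theta$ and $\eta=2\theta$ gives $\sum_ju_j\sin\alpha_j=0$ and $\sum_ju_j^2\sin2\alpha_j=0$. The first equation lets us identify $E$ with $\mathbb C$ through $e_j=u_j\sin\alpha_j$. The second says that $\sum_j\sigma_j^2e_j^2=0$. Hence
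\[
\cL=\tfrac\kappa2\Delta=2\kappa\,\partial_z\partial_{\bar z}\quad\text{for some }\kappa>0 .
\]
We also put
\[
y_j=q_{j+1}-q_{j-1}=x_{j+1}-x_{j-1},\qquad \bar\sigma_j^2=\sigma_{j-1}^2+\sigma_{j+1}^2 .
\]

\emph{A chain of circular arcs.} Let $t_0=0$ and $t_j-t_{j-1}=2h_j$ for $j\in\mathbb Z$. Above $[t_{j-1},t_j]$ draw the circular arc that meets this segment at the angle $\alpha_j$. It is
\begin{equation}\label{eq:arc}
\{c_j+ir_j\ee^{i\vartheta}:|\vartheta|\leq\alpha_j\},\qquad r_j=\frac{h_j}{\sin\alpha_j},\quad c_j=t_j-h_j-ih_j\cot\alpha_j .
\end{equation}
Here $\vartheta$ is the inclination of the tangent, and it decreases from left to right. The arcs form the graph of a function of period $t_3$. Let $\mathcal D$ be the domain above this graph. Its interior angle at $t_j$ is $\pi-\alpha_j-\alpha_{j+1}=\alpha_{j+2}$.

\emph{The conformal map.} The function $\exp(2\pi i\,\cdot/t_3)$ sends $\mathcal D$ onto a Jordan domain punctured at $0$. Let $\rho$ be a Riemann map of the unit disc onto this Jordan domain with $\rho(0)=0$. Then $\tau(w)=\frac{t_3}{2\pi i}\log\rho(\ee^{iw})$ maps the upper half-plane conformally onto $\mathcal D$, extends to a homeomorphism of the closures, and satisfies $\tau(w+2\pi)=\tau(w)+t_3$. We normalize it by $\tau(0)=0$. Its derivative is $\tau'(w)=\Theta(\ee^{iw})$, where $\Theta(\zeta)=\frac{t_3}{2\pi}\zeta\rho'(\zeta)/\rho(\zeta)$ is holomorphic and has no zeros in the disc.

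Put $w_j=\tau^{-1}(t_j)$ and $\zeta_j=\ee^{iw_j}$. For $\mu\in\mathbb C\setminus\{0\}$ define
\begin{equation}\label{eq:omega}
\omega(\zeta)=\mu\int_0^\zeta\Theta(\xi)^{-1/2}\prod_{j=1}^3\Big(1-\frac{\xi}{\zeta_j}\Big)^{-\frac12-\frac{\alpha_{j+2}}{2\pi}}d\xi .
\end{equation}

\begin{theorem}\label{thm:exact}
Let $K=3$, let $\sigma_1,\sigma_2,\sigma_3>0$, and let Assumption 1 hold.

(i) The function $\omega$ maps the unit disc conformally onto a bounded, strictly convex domain $\Omega$. Its boundary has three corners $B_j=\omega(\zeta_j)$, joined by analytic arcs $\Gamma_j$ from $B_{j-1}$ to $B_j$. Choose $\arg\mu$ so that $\Gamma_1$ arrives at $B_1$ in the direction $e_2$. Then $H$ takes the same value $\gamma$ at the three corners, and $\Gamma_j$ is a graph $q_j=\phi_j(y_j)$. The function $\phi_j$ is positive and increasing in $|y_j|$ on each side of $0$, where it is also strictly concave. If $\phi_j$ is extended to $\RR$ by its values at the endpoints, then
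\[
\Omega=\{q_j<\phi_j(y_j)\text{ for }j=1,2,3\}.
\]

(ii) There is exactly one value of $|\mu|$ for which
\begin{equation}\label{eq:norm}
\int_{\Gamma_1}(\gamma-H)\,dy_1=\tfrac12\bar\sigma_1^2P .
\end{equation}
For this value, put $\mathcal R_j=\{q_j\geq\phi_j(y_j)\}$ and $o_j=(q_j-\phi_j(y_j))^+$. There is a Lipschitz function $f\in C^2(E)$ such that
\begin{equation}\label{eq:solution}
\cL f+H-\gamma=\sum_jh_jo_j,\qquad \partial_jf\leq p_j\text{ on }E,\qquad\partial_jf=p_j\text{ on }\mathcal R_j .
\end{equation}
In particular, $(f,\gamma)$ is a classical solution of \eqref{eq:hjb}.

(iii) With this choice of $\mu$, the optimal value of \eqref{eq:bcp} is $\gamma$. It is attained by reflecting $Z$ in $\overline\Omega$, in the direction $-e_j$ on $\Gamma_j$.
\end{theorem}

\begin{proof}
We first determine the shape of $\Omega$. We then construct the Hessian of $f$ on $\overline\Omega$, find the signs of its entries, and extend it to the plane. The last step is a verification argument.

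\textit{Step 1: the boundary curve.} By Schwarz reflection, $\tau$ is analytic with nonzero derivative across each interval $(w_{j-1},w_j)$. A M\"obius map straightens the two arcs that meet at $t_j$. Taking a power and reflecting again, we find that near $w_j$ the derivative $\tau'$ is $(w-w_j)^{\alpha_{j+2}/\pi-1}$ times a continuous nonvanishing function.

This has two consequences. First, $\arg\tau'$ jumps by $\pi-\alpha_{j+2}=\alpha_j+\alpha_{j+1}$ at $w_j$, so one branch of $\arg\Theta$ equals $\vartheta$ on all the arcs. Second, $|\omega'|$ is comparable to $|\zeta-\zeta_j|^{-\alpha_{j+2}/\pi}$ near $\zeta_j$. Hence $\omega$ is continuous on the closed disc and absolutely continuous on the circle.

Let $\psi(w)$ be the argument of the tangent $\frac d{dw}\omega(\ee^{iw})$ for real $w$. The function $\arg(1-\ee^{iw}/\zeta_j)$ has slope $1/2$ and jumps by $-\pi$ at $w_j$. The three exponents in the product in \eqref{eq:omega} sum to $-2$. Therefore $\psi+\vartheta/2$ is constant on each interval $(w_{j-1},w_j)$ and jumps by $(\pi+\alpha_{j+2})/2$ at $w_j$. The sequence $\theta_{j+1}-\alpha_j/2$ has the same increments. With our choice of $\arg\mu$, it follows that
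\begin{equation}\label{eq:psi}
\psi=\theta_{j+1}-\tfrac12(\alpha_j+\vartheta)\quad\text{on }(w_{j-1},w_j).
\end{equation}

So $\psi$ increases strictly from $\theta_{j-1}+\pi$ to $\theta_{j+1}$ along $\Gamma_j$, and it jumps by $\alpha_{j+2}$ at $B_j$. Its total increase around the closed curve is $2\pi$. The curve is therefore a strictly convex Jordan curve. By the argument principle, $\omega$ maps the disc conformally onto its interior $\Omega$, which contains $0$. Since $u_1u_2u_3=i$, formula \eqref{eq:psi} gives $i\ee^{i\vartheta}=\bar u_j\ee^{-2i\psi}$. Thus \eqref{eq:arc} becomes
\begin{equation}\label{eq:key}
\tau=c_j+r_j\bar u_j\ee^{-2i\psi}\quad\text{on }\Gamma_j .
\end{equation}

Let $S_j$ be the closed cone spanned by $e_j$ and $e_{j+1}$. On it $q_{j-1}=0$, and $(q_j,q_{j+1})$ are linear coordinates. The boundary enters $B_j$ in the direction $e_{j+1}$ and leaves in the direction $-e_j$. By convexity,
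\begin{equation}\label{eq:cone}
\overline\Omega\subset B_j-S_j .
\end{equation}
As $0\in\Omega$, the corner $B_j$ is interior to $S_j$. The polar angle increases along $\partial\Omega$. Hence $\Gamma_j$ lies in the interior of $S_{j-1}\cup S_j$, where $q_j>0$, and crosses the ray $\RR_+e_j$ once.

The tangent of $\Gamma_j$ is a positive multiple of $(1-\lambda)e_{j+1}-\lambda e_{j-1}$, where $\lambda$ decreases strictly from $1$ to $0$. So $y_j$ increases along $\Gamma_j$, and $\Gamma_j$ is a graph $q_j=\phi_j(y_j)$ with
\begin{equation}\label{eq:slope}
\phi_j'=\lambda-1\quad\text{for }y_j<0,\qquad\phi_j'=\lambda\quad\text{for }y_j>0 .
\end{equation}
This gives the stated shape of $\phi_j$, and shows that its Lipschitz constant is less than one.

In the quadrant $S_j$, the set $\overline\Omega$ is bounded by the two axes and two increasing graphs that meet at $B_j$. This gives the stated description of $\Omega$. It also shows that the plane is tiled by $\overline\Omega$, the three strips $\Gamma_j+\RR_+e_j$, and the three cones $B_j+S_j$. The set $\mathcal R_j$ is the $j$th strip together with its two neighboring cones.

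\textit{Step 2: the Hessian.} On $S_j$ the function $H$ equals the linear function
\[
H_j=\sum_kh_k(x_k-x_{j-1})=a_jz+\bar a_j\bar z,
\]
which defines $a_j\in\mathbb C$. Moreover $H=\max_jH_j$. For $k\in\{j-1,j\}$ we have $H_k(u_j)=r_j$, that is,
\begin{equation}\label{eq:ar}
a_k+\bar a_k\bar u_j^2=r_j\bar u_j .
\end{equation}

Regard $\tau$ as a function of $z=\omega(\ee^{iw})$. On $(\overline\Omega\cap S_j)\setminus\{0\}$ use the branch that equals $t_j$ at $B_j$. Following $\Gamma_j$, we see that the branches on $S_{j-1}$ and $S_j$ agree on their common ray. Also, $\tau-t_j$ on $S_j$ depends only on $j$ modulo $3$, and it is $O(1+|\log|z||)$. Define
\begin{gather*}
d_j=a_j(\bar u_j^2+\bar u_{j+1}^2)+\bar a_j\bar u_j^2\bar u_{j+1}^2,\\
W_0(z)=\int_0^z(\tau-t_j+d_j)\,dz'-a_j\bar z\quad\text{on }\overline\Omega\cap S_j .
\end{gather*}

By \eqref{eq:ar}, and by \eqref{eq:key} at the two ends of $\Gamma_j$,
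\begin{align*}
d_j&=a_j\bar u_j^2+r_j\bar u_j\bar u_{j+1}^2,& t_j&=c_j+r_j\bar u_j\bar u_{j+1}^2,\\
d_{j-1}&=a_{j-1}\bar u_j^2+r_j\bar u_j\bar u_{j-1}^2,& t_{j-1}&=c_j+r_j\bar u_j\bar u_{j-1}^2 .
\end{align*}
Thus $d_k-t_k=a_k\bar u_j^2-c_j$ for $k\in\{j-1,j\}$. Using \eqref{eq:ar} once more, we obtain
\begin{equation}\label{eq:W0}
W_0-\bar u_j^2H=\int_0^z(\tau-c_j)\,dz'-r_j\bar u_j\bar z\quad\text{on }\overline\Omega\cap(S_{j-1}\cup S_j).
\end{equation}
In particular, $W_0$ is continuous on $\overline\Omega$.

Along $\Gamma_j$ we have $d\bar z=\ee^{-2i\psi}dz$. By \eqref{eq:key}, the right side of \eqref{eq:W0} is therefore a constant $k_j$ on $\Gamma_j$. Evaluating $W_0$ at $B_j$ gives
\[
k_{j+1}-k_j=(\bar u_j^2-\bar u_{j+1}^2)H(B_j),\quad\text{and so}\quad\sum_{j=1}^3(\bar u_j^2-\bar u_{j+1}^2)H(B_j)=0 .
\]
The $\bar u_j^2$ are three distinct points of the unit circle, so their differences are the sides of a nondegenerate triangle. A real linear relation among these sides has equal coefficients. Hence $H(B_1)=H(B_2)=H(B_3)=:\gamma$, which completes the proof of (i).

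It also follows that $k_j+\bar u_j^2\gamma$ does not depend on $j$. Subtract this constant from $W_0$ and call the result $W$. With $m=\gamma-H$, we have
\begin{equation}\label{eq:Wbc}
W=-\bar u_j^2\,m\quad\text{on }\Gamma_j .
\end{equation}

Inside each sector, $W_{\bar z}=-a_j=m_z$. A continuous one-form that is closed away from finitely many smooth arcs is closed, by Green's theorem. Hence $W\,dz+m\,d\bar z=dG$ on $\Omega$ for some $G$. Since $G_{\bar z}=m$ is real, the form $\operatorname{Re}(G\,dz)$ is closed too, and we write it as $\kappa\,df$. Then $f\in C^2(\overline\Omega)$, $\cL f=m$, and
\[
\kappa\,D^2f(\xi,\xi)=\operatorname{Re}(W\xi^2)+m|\xi|^2,\qquad\xi\in\mathbb C.
\]
On $\Gamma_j$, the right side is $2m(\operatorname{Im}\bar u_j\xi)^2$ by \eqref{eq:Wbc}. The linear functions $\operatorname{Im}(\bar u_jz)$ and $y_j$ are proportional, and $\cL(y_j^2)=\bar\sigma_j^2$. Therefore
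\begin{equation}\label{eq:rankone}
D^2f=\frac{2m}{\bar\sigma_j^2}\,dy_j\otimes dy_j\quad\text{on }\Gamma_j .
\end{equation}

\textit{Step 3: signs.} The function $H_j$ is positive on $S_j\setminus\{0\}$. By \eqref{eq:cone}, $H_j\leq\gamma$ on $\overline\Omega$, with equality only at $B_j$. So $m\geq0$ on $\overline\Omega$, and $m$ vanishes only at the corners.

Let $k\neq j$. By \eqref{eq:rankone}, the derivative $\partial_j\partial_kf$ vanishes on $\Gamma_j\cup\Gamma_k$. On the third side $\Gamma_l$ it equals $-2m/\bar\sigma_l^2\leq0$. Next, $\partial_jH=h_j-(h_1+h_2+h_3)\mathbbm 1_{S_{j+1}}$ is nonincreasing along $e_k$. Hence $\cL\,\partial_j\partial_kf=-\partial_j\partial_kH\geq0$ in $\Omega$, in the sense of distributions. The maximum principle for continuous subharmonic functions yields
\begin{equation}\label{eq:submod}
\partial_j\partial_kf\leq0\quad\text{on }\overline\Omega,\qquad j\neq k .
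\end{equation}

\textit{Step 4: extension to the plane.} On the $j$th strip, extend the matrix field \eqref{eq:rankone} so that it is constant along $e_j$. There it is the Hessian of a function of $y_j$. On the three cones, extend it by zero. The extended field is continuous because $m(B_j)=0$, and it is a Hessian on each of the seven tiles. Its rows are thus closed one-forms. So it is the Hessian of a $C^2$ extension of $f$ to $E$.

At $z+te_j$, with $z\in\Gamma_j$ and $t\geq0$, we have
\[
\cL f+H-\gamma=H(z+te_j)-H(z)=h_jt .
\]
On $B_j+S_j$ we have $\cL f+H-\gamma=H-H(B_j)=h_jo_j+h_{j+1}o_{j+1}$. This proves the first identity in \eqref{eq:solution}.

Inequality \eqref{eq:submod} now holds on all of $E$, and so $\partial_j^2f=-\sum_{k\neq j}\partial_j\partial_kf\geq0$. On the connected set $\mathcal R_j$ the gradient of $\partial_jf$ vanishes, so $\partial_jf$ equals a constant $p_j'$ there. Every ray in the direction $e_j$ enters $\mathcal R_j$. Hence $\partial_jf\leq p_j'$ everywhere. Since $\sum_j\partial_jf=0$, the gradient of $f$ is bounded.

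Along $\Gamma_1$, the derivative $\partial_2f$ goes from $-p_3'-p_1'$ at $B_0$ to $p_2'$ at $B_1$. By \eqref{eq:rankone},
\[
p_1'+p_2'+p_3'=\frac2{\bar\sigma_1^2}\int_{\Gamma_1}m\,dy_1 .
\]
The integral is positive and proportional to $|\mu|^2$. So \eqref{eq:norm} determines $|\mu|$, and then $\sum_j(p_j-p_j')=0$. The linear function $\sum_j(p_j-p_j')x_j$ is therefore well defined on $E$. Adding it to $f$ proves (ii).

The construction also shows that $D^2f$ is locally Lipschitz away from $0$, with
\begin{equation}\label{eq:third}
|D^3f(z)|\leq C\big(1+\log^+(1/|z|)\big).
\end{equation}

\textit{Step 5: verification.} For any control, It\^o's formula and \eqref{eq:solution} give
\begin{equation}\label{eq:ito}
\EE\Big[\int_0^TH(Z)\,dt+p\cdot L(T)\Big]\geq\gamma T+f(0)-\EE f(Z(T)).
\end{equation}
Jumps are covered because $f(z-\sum_jl_je_j)\geq f(z)-p\cdot l$ for $l\geq0$. The terminal term is handled as after \eqref{eq:dynkin}. So every control costs at least $\gamma$.

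We construct the reflected process locally. Near a point of $\Gamma_j$ other than a corner, only $L_j$ acts. It does not change $y_j$, and it is given by the one-dimensional Skorokhod map with a moving barrier. Near $B_j$, let $(\xi_j,\xi_{j+1})$ be the uncontrolled path in the coordinates $(q_j,q_{j+1})$. We must solve
\begin{align*}
L_j(t)&=\sup_{s\leq t}\big(\xi_j(s)-\phi_j(\xi_{j+1}(s)-L_{j+1}(s))\big)^+,\\
L_{j+1}(t)&=\sup_{s\leq t}\big(\xi_{j+1}(s)-\phi_{j+1}(L_j(s)-\xi_j(s))\big)^+ .
\end{align*}
By \eqref{eq:slope}, the right side is a contraction in the uniform norm.

In both cases the solution is continuous and adapted, and its displacement is at most a constant times the oscillation of $X$. Finitely many such neighborhoods cover $\partial\Omega$, and $X$ is uniformly continuous on bounded intervals. So the local solutions can be concatenated for all time. Under this control $Z$ stays in $\overline\Omega$, and $L_j$ increases only on $\Gamma_j$. Hence \eqref{eq:ito} is an equality, which proves (iii).
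\end{proof}

For identical classes, formula \eqref{eq:omega} reduces to a hypergeometric series.

\begin{example}
Let $\sigma_j=1$, $h_j=h$ and $p_j=p$. Then $\alpha_j=\pi/3$, and the $\zeta_j$ are the cube roots of unity. Put $t=\zeta^3$ and $x=-4t/(1-t)^2$. By symmetry, $\tau$ maps a half-plane in the variable $x$ onto the part of $\mathcal D$ above half an arc. This is a circular triangle with angles $0,\pi/2,\pi/6$ at $x=0,1,\infty$. Schwarz's formula for triangle maps \cite{nehari} gives
\[
\frac{d\tau}{dx}=\frac{\mathrm{const}}{x\sqrt{1-x}\,F(x)^2},\qquad F(x)={}_2F_1(\tfrac16,\tfrac13;1;x).
\]
Since $t\,dx/dt=x\sqrt{1-x}$, the function $\Theta$ is proportional to $F^{-2}$. A quadratic transformation and Euler's transformation give
\[
(1-t)^{-2/3}F(x)=(1-t)^{-1/3}\,{}_2F_1(\tfrac13,\tfrac13;1;t)={}_2F_1(\tfrac23,\tfrac23;1;t).
\]
Hence the optimal region is the image of the unit disc under
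\[
\omega(\zeta)=\mathrm{const}\cdot\zeta\;{}_3F_2\big(\tfrac13,\tfrac23,\tfrac23;\,1,\tfrac43;\,\zeta^3\big).
\]

The three thresholds equal one even function $\phi$. At a corner two queues have a common length $b=\phi(b)$, and $\gamma=2hb$. Condition \eqref{eq:norm} reads $2h\int_0^b(2b-y-\phi(y))\,dy=3p$. Numerical evaluation, which no proof uses, gives
\[
\phi(0)\approx1.118\sqrt{p/h},\qquad b\approx1.571\sqrt{p/h},\qquad\gamma\approx3.143\sqrt{hp}.
\]
\end{example}

We return to the Poisson system. Let $I^*$ be the policy that admits a class $j$ arrival exactly when
\begin{equation}\label{eq:policy}
Q_j<\sqrt n\,\phi_j\Big(\frac{Q_{j+1}-Q_{j-1}}{\sqrt n}\Big)
\end{equation}
just before the arrival.

\begin{theorem}\label{thm:prelimit}
Let $K=3$ and let Assumptions 1--2 hold. Take $\gamma$ and $\phi_j$ from Theorem \ref{thm:exact} with $\sigma_j=1$. Then, for all $n\geq1$,
\[
\gamma-\frac C{\sqrt n}\leq J^n_*\leq J^n(I^*)\leq\gamma+\frac C{\sqrt n}.
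\]
\end{theorem}

\begin{proof}
We correct $f$ for the singularity in \eqref{eq:third} and insert it in \eqref{eq:dynkin}. Since $J^n(I^*)$ is bounded on bounded ranges of $n$, we may take $n$ large.

\textit{Step 1.} Let $g(z)=|z|$. The sum $\sum_j(|z+e_j|-|z|)$ is positive, because the three points $z+e_j$ have mean $z$ and are not collinear. It is asymptotic to $\kappa/(2|z|)$ at infinity. By scaling, $\cL_ng\geq c/(|z|+\eps)$. Taylor's formula, the relation $\sum_j\partial_jf=0$ and \eqref{eq:third} give
\[
|\cL_nf-\cL f|\leq C\eps\Big(1+\log^+\frac1{|z|+\eps}\Big)\leq M\eps(1+\cL_ng)
\]
for a constant $M$. The functions $f_\pm=f\pm M\eps g$ therefore satisfy
\[
\cL_nf_+\geq\cL f-M\eps,\qquad\cL_nf_-\leq\cL f+M\eps,\qquad|\nabla_jf_\pm-\nabla_jf|\leq M\eps .
\]

\textit{Step 2.} For any policy, $\eps^{-1}\EE\int_0^T(1-I_j)\,dt\leq\Xi(T)/p_j$. Apply \eqref{eq:dynkin} to $f_+$, and use $\nabla_jf\leq p_j$ and $\cL f+H\geq\gamma$. This gives $(1+C\eps)J^n(I)\geq\gamma-M\eps$, which is the lower bound.

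\textit{Step 3.} We may write
\begin{equation}\label{eq:overshoot}
o_j=\big(x_j-\min\{x_{j-1},x_{j+1}\}-\phi_j(x_{j+1}-x_{j-1})\big)^+ .
\end{equation}
By \eqref{eq:slope}, this is nonincreasing in $x_{j-1}$ and in $x_{j+1}$. Under $I^*$, class $j$ is admitted only when $o_j=0$. Hence $o_j\leq\eps$ at all times, the state is bounded, and $\cL f+H\leq\gamma+C\eps$ along the path.

Class $j$ is rejected only in $\mathcal R_j$. There $\nabla_jf=p_j$, because $\mathcal R_j+\RR_+e_j=\mathcal R_j$. Applying \eqref{eq:dynkin} to $f_-$ gives $(1-C\eps)J^n(I^*)\leq\gamma+C\eps$.
\end{proof}

\begin{remark}\label{rm:reneging}
Suppose, as in \cite{xf}, that class $j$ arrives at rate $n+\beta_j\sqrt n$ and that each waiting component reneges at rate $\delta_j$. If $\eps$ and $\eta=\max_j(|\beta_j|+\delta_j)$ are small, then Theorem \ref{thm:prelimit} holds with the error $C(\eps+\eta)$.

Indeed, the new terms in \eqref{eq:dynkin} are bounded by $C\eta(1+H)$, so only the estimate of $o_j$ needs attention. Under $I^*$ the scaled queues are still bounded. Reneging therefore raises $o_j$ by at most $\eps$ at a rate $O(1/\eps)$. When $o_j\geq\eps$, an arrival to an empty queue is admitted and lowers $o_j$ by at least $c\eps$, by \eqref{eq:slope} and \eqref{eq:overshoot}. So the generator applied to $o_j^2$ is at most $C-c\,o_j/\eps$, and the long-run average of $o_j$ is $O(\eps)$.
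\end{remark}

The thresholds in \eqref{eq:policy} vary with the other queues. Our last result shows that constant thresholds cannot replace them, for any number of classes beyond two.

\begin{theorem}\label{thm:buffers}
Let $K\geq3$ and let Assumptions 1--2 hold. Then
\[
\liminf_{n\to\infty}\Big(\inf_{b\in(\mathbb N\cup\{\infty\})^K}J^n(b)-J^n_*\Big)>0 .
\]
\end{theorem}

\begin{proof}
We construct a relative value function for the $n$th system and pass to the limit. If constant buffers were asymptotically optimal, the limit would have to fit smoothly along two flat faces, and we show that it cannot. Throughout, identify $E$ with $\mathbf 1^\perp\subset\RR^K$, so that $\sum_j\partial_j^2=\Delta$.

\textit{Step 1: a discrete value function.} We claim that there is $f_n:E^n\to\RR$ with $f_n(0)=0$ and
\begin{equation}\label{eq:discrete}
\nabla_jf_n\leq p_j,\qquad\nabla_j\nabla_kf_n\leq0\ \ (j\neq k),\qquad J^n_*-H\leq\cL_nf_n\leq J^n_* .
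\end{equation}
View functions on $E^n$ as functions on $\eps\mathbb Z^K$ that are invariant under the shift by $\eps\mathbf 1$. For a discount rate $r>0$, define
\[
Gv(x)=\frac{H(x)+n\sum_jv(x+\eps e_j)}{r+Kn},\qquad\mathcal Tv(x)=\min_{y\leq x}\{p\cdot(x-y)+Gv(y)\}.
\]

Call $v$ submodular if $v(x\wedge x')+v(x\vee x')\leq v(x)+v(x')$, with coordinatewise minima and maxima. The function $H$ is submodular, so $G$ preserves this property. If $y,y'$ are minimizers for $x,x'$, then $y\wedge y'$ and $y\vee y'$ are feasible for $x\wedge x'$ and $x\vee x'$. Hence $\mathcal T$ preserves it as well. When $x\leq x'$, the same comparison shows that $y\vee y'$ is a minimizer for $x'$.

The iterates $\mathcal T^k0$ increase, and they are bounded by the discounted cost of admitting everything. Since $p_j>0$, the minimizers for a given $x$ stay in a finite set. The limit $V$ is thus submodular and solves $V=\mathcal TV$. In particular,
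\begin{equation}\label{eq:lip}
V(x)\leq V(y)+p\cdot(x-y)\quad\text{for }y\leq x .
\end{equation}
By shift invariance, $V$ is Lipschitz uniformly in $r$ and $n$. Submodularity gives $\cL_nV(x)\geq n(V(x+\eps\mathbf 1)-V(x))=0$. The inequality $V\leq GV$ reads $rV\leq H+\cL_nV$. Let $\mathcal C$ be the set where equality holds. Then $H\leq rV$ on $\mathcal C$.

If $y$ is a minimizer for $x$, then $y\in\mathcal C$ and \eqref{eq:lip} is an equality. Applying \eqref{eq:lip} to $x+\eps e_j$ and $y+\eps e_j$ gives
\[
\cL_nV(x)\leq\cL_nV(y)\leq rV(y)\leq rV(x).
\]
If $x\in\mathcal C$, then $x$ is a minimizer for itself. So $x+\eps e_j$ has a minimizer in $\{x,x+\eps e_j\}$. This means that
\begin{equation}\label{eq:closed}
x+\eps e_j\in\mathcal C\quad\text{or}\quad\nabla_jV(x)=p_j,\qquad\text{for all }x\in\mathcal C .
\end{equation}

Now $rV(0)\leq\cL_nV(0)\leq P/\eps$. Since $H\leq rV$ on $\mathcal C$, this nonempty set lies in a fixed finite subset of $E^n$ for small $r$. Along a sequence $r\to0$, the set $\mathcal C$ is constant, $rV$ tends to a constant $\gamma_n$, and $V-V(0)$ tends to a function $f_n$. This proves \eqref{eq:discrete} with $\gamma_n$ in place of $J^n_*$.

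By \eqref{eq:dynkin}, every policy costs at least $\gamma_n$. Conversely, steer the state into $\mathcal C$ by admitting a prescribed number of components of each class. Afterwards reject exactly those arrivals that would take it out of $\mathcal C$. By \eqref{eq:dynkin} and \eqref{eq:closed}, this policy costs $\gamma_n$. Hence $\gamma_n=J^n_*$.

\textit{Step 2: passage to the limit.} If some $b_j$ is infinite, then $Q_j\geq(A_j-A_k)^+$ for $k\neq j$, and $J^n(b)=\infty$. For finite buffers, $Z^n$ is a finite irreducible chain. Let $\pi^n$ be its stationary law, and let $\nu^n_j$ be the restriction of $\eps^{-1}\pi^n$ to $\{q_j=\eps b_j\}$. Then, for every $g$,
\begin{equation}\label{eq:barn}
\int\cL_ng\,d\pi^n=\sum_j\int\nabla_jg\,d\nu^n_j,\qquad J^n(b)=\int H\,d\pi^n+\sum_jp_j|\nu^n_j| .
\end{equation}
Take $b_j=\lceil\sqrt n\,\rceil$ and $g=|z|^2$. Then $\cL_ng=K-1$, and $\nabla_jg\geq2/K$ on the support of $\nu^n_j$. This shows that $J^n_*$ is bounded in $n$.

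Suppose the theorem fails. Along a subsequence there are finite buffers $b^n$ such that $J^n(b^n)$ and $J^n_*$ have a common limit $\bar\gamma$. We may assume that $\eps b^n_j\to\bar b_j\in[0,\infty]$, that $\pi^n\to\pi$ weakly, and that $\nu^n_j\to\nu_j$ vaguely. We may also assume that $f_n$ converges locally uniformly to a Lipschitz function $f$ on $E$. In the sense of distributions,
\[
\partial_jf\leq p_j,\qquad\partial_j\partial_kf\leq0\ \ (j\neq k),\qquad\bar\gamma-H\leq\tfrac12\Delta f\leq\bar\gamma .
\]
As $\Delta f=-\sum_{j\neq k}\partial_j\partial_kf$, all second derivatives of $f$ are bounded. Thus $f\in C^{1,1}$, and $\partial_j^2f\geq0$. From \eqref{eq:barn} we get
\begin{equation}\label{eq:bar}
\frac12\int\Delta g\,d\pi=\sum_j\int\partial_jg\,d\nu_j,\qquad\int H\,d\pi+\sum_jp_j|\nu_j|\leq\bar\gamma .
\end{equation}
The identity holds for smooth $g$ with compact support. By a cutoff, it holds for all smooth $g$ with bounded first and second derivatives.

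\textit{Step 3: complementary slackness.} Linear functions $g$ in \eqref{eq:bar} show that the masses $|\nu_j|$ are equal, and $g=(1+|z|^2)^{1/2}$ shows that they are positive. So every $\bar b_j$ is finite. The measure $\pi$ is carried by the polytope
\[
\Pi=\{x_j-x_k\leq\bar b_j\text{ for all }j\neq k\},
\]
and $\nu_j$ is carried by the part of $\partial\Pi$ where $\max_{k\neq j}(x_j-x_k)=\bar b_j$.

Let $\ell$ be a nonconstant affine function, and let $\chi\in C_c^\infty(\RR)$ have $\chi''(0)=1$. Taking $g=a^2\chi(\ell/a)$ and $a\to0$ gives $\pi(\ell=0)=0$. So $\pi$ is carried by the interior $U$ of $\Pi$. By Weyl's lemma it has a harmonic density on $U$, which must be positive.

The support of $\sum_j\nu_j$ is all of $\partial\Pi$. Otherwise $\pi$ would be harmonic in a ball about a boundary point. It would vanish on the part of the ball outside $\Pi$, and hence on the whole ball.

Put $s=\frac12\Delta f+H-\bar\gamma\geq0$ and $v_j=p_j-\partial_jf\geq0$. Insert mollifications of $f$ in \eqref{eq:bar} and apply Fatou's lemma. We obtain $\int s\,d\pi+\sum_j\int v_j\,d\nu_j\leq0$. Therefore
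\begin{equation}\label{eq:slack}
s=0\text{ a.e. on }U,\qquad v_j=0\text{ on the support of }\nu_j .
\end{equation}

\textit{Step 4: two faces.} Relabel the classes so that $\bar b_1$ is smallest. Since $U$ is nonempty, $\bar b_k>0$ for $k\geq2$. Take a point with $x_1=\bar b_1$, $x_2=x_3=0$, and $0<x_k<\bar b_k$ for $k\geq4$. In a small ball $N$ about it, the only relevant constraints of $\Pi$ are
\[
\ell_2\geq0,\quad\ell_3\geq0,\qquad\text{where }\ell_k=\bar b_1-x_1+x_k .
\]
Only $\nu_1$ charges $N$, so $v:=v_1$ vanishes on $N\cap\partial\Pi$. On $N\cap U$ the derivative $\partial_1H$ is a nonzero constant $\bar h$. It equals $h_1$ if $\bar b_1>0$, and $-\sum_{k\geq2}h_k$ if $\bar b_1=0$. By \eqref{eq:slack}, $\Delta v=2\bar h$ on $N\cap U$. Hence $v-\frac12\bar h\ell_2^2$ is harmonic there.

Fix a point of $N$ with $\ell_2=0<\ell_3$. Near it use the coordinates $t=-\ell_2$ and $x_k-x_2$, $k\geq3$. Then $\partial_1=\partial_t$, and $\frac12\Delta$ is $\partial_t^2$ plus terms with at most one derivative in $t$. By odd reflection, $v$ is smooth on $\{t\leq0\}$. On $\{t\geq0\}$ it vanishes, because it is nonnegative and $\partial_tv=-\partial_1^2f\leq0$.

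For $t<0$ the function $H$ is linear and $s=0$, so $f$ is smooth. Integrating $\partial_tf=p_1-v$ shows that $f$ is smooth up to $t=0$ from both sides. It also shows that $\partial_t^2f$ is the only second derivative that can jump. Since $H$ is continuous,
\[
0\leq s(0+)=s(0+)-s(0-)=\partial_tv(0-)\leq0 .
\]

So the harmonic function $v-\frac12\bar h\ell_2^2$ vanishes with its gradient on an open piece of the face $\{\ell_2=0\}$. It therefore vanishes on the connected set $N\cap U$. The same argument on the other face gives $v=\frac12\bar h\ell_3^2$. Thus $\ell_2^2=\ell_3^2$ on an open set, which is false.
\end{proof}

We close with three comments. First, the optimal region depends on the rejection costs only through their sum $P$. By \eqref{eq:norm}, its shape is fixed by the variances and the holding costs, while its size and $\gamma$ are proportional to $\sqrt P$.

Second, the corners have a direct interpretation. Under the optimal Brownian control, the instantaneous holding cost never exceeds the optimal average total cost $\gamma$. It reaches $\gamma$ exactly at the three states where two classes are blocked together.

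Third, the exact solution relies on dimension two and on the absence of first-order terms in $\cL$. It does not cover $K\geq4$, and it covers unequal rates and reneging only in the perturbative sense of Remark \ref{rm:reneging}. Theorem \ref{thm:buffers} holds for every $K\geq3$, but its proof uses compactness and does not estimate the limiting gap.

\end{document}
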